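\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Least Squares in the Discretely Observed Sub-fractional Vasicek Model: A Proof by Summation by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}\ \ We give an elementary proof of the strong consistency and the limit law, stated by Zhang, Guo, Ma and Peng, of the least squares estimators in the Vasicek model with small sub-fractional noise of index $H\in(\frac12,1)$. One summation by parts shows that the estimation error is almost surely $\sigma\xi+O(\sigma^2+n^{-1})$, where $\sigma$ is the noise level, $n$ is the sample size and $\xi$ is an explicit Gaussian vector. Both theorems follow at once. The initial value must not be an equilibrium of the drift, and we prove that this condition, left implicit in the original statements, is necessary.

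\vskip 2mm
\noindent\textbf{Keywords:}\ \ Vasicek model, sub-fractional Brownian motion, least squares, small noise, summation by parts

\section{Introduction}

The model of Vasicek (1977) combines an affine drift with additive Brownian noise. To allow for long memory, one may drive it instead by the sub-fractional Brownian motion (sub-fBm) $S^H$ of Bojdecki et al.\ (2004):
\begin{equation}\label{model}
dX_t=(\mu+\theta X_t)\,dt+\sigma\,dS_t^H,\qquad t\in[0,1],\quad X_0=x_0,
\end{equation}
where $H\in(\frac12,1)$. The true values $\mu_0,\theta_0\in\mathbb R$ are to be recovered from observations at the times $t_i=i/n$, as $n\to\infty$ and $\sigma\to0$.

The least squares estimator (LSE) has been studied in this regime for several noises. Long et al.\ (2013) treated L\'evy noise, with the affine drift as an example, and Shen et al.\ (2020) treated the Vasicek model with fractional L\'evy noise. For (\ref{model}), strong consistency and the limit law are Theorems 3.1 and 4.2 of Zhang et al.\ (2020).

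The difficulty lies in the sum $\sum_iX_{t_{i-1}}(S^H_{t_i}-S^H_{t_{i-1}})$. Zhang et al.\ (2020) estimate it term by term, using variance bounds for Wiener integrals with $\theta<0$. This gives a remainder bound of order $\sigma n^{1-H}$ in probability, which by itself yields neither almost sure convergence nor convergence for unrestricted $n$ and $\sigma$. The closest almost sure argument we know is that of Nakajima et al.\ (2022), for fractional Brownian noise and general nonlinear drifts. For $H>\frac12$ they compare the sum with a Young integral, and then use Young's inequality and convergence in a H\"older norm.

For an affine drift these tools can be replaced by the exact identity (\ref{key}) below, which contains only a Riemann integral and a sum of squares. The resulting proof needs no theory of stochastic or Young integration and no moment estimate for the solution. It covers every real $\theta_0$, proves the two theorems together, and gives a rate for the remainder.

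The ingredients are classical. The splitting of the residual in (\ref{error}) appears in Long et al.\ (2013) and Kubilius et al.\ (2015). Telescoping a square is familiar from F\"ollmer (1981) and from unit root regression; see Phillips (1987). Integration by parts is used in a similar spirit, for continuous observations over a long time, by El Machkouri et al.\ (2016) and by Es-Sebaiy and Es.Sebaiy (2019). Our contribution is to observe that these devices suffice for the present problem.

Section 2 fixes the notation. Section 3 proves an expansion of the LSE and deduces consistency, and Section 4 reads off the limit law. Section 5, which is not used in those proofs, settles the case where $x_0$ is an equilibrium.

\section{Preliminaries}

Write $S=S^H$. This is the centered Gaussian process with $S_0=0$ and covariance
\[
C_H(s,t)=s^{2H}+t^{2H}-\tfrac12\big\{(s+t)^{2H}+|t-s|^{2H}\big\}.
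\]
By convexity of $u\mapsto u^{2H}$,
\[
\mathbf E(S_t-S_s)^2=|t-s|^{2H}+(s+t)^{2H}-2^{2H-1}(s^{2H}+t^{2H})\le|t-s|^{2H}.
\]
By Kolmogorov's criterion (Revuz and Yor (1999), Theorem I.2.1), a centered Gaussian process on $[0,1]$ with this bound has a version whose paths are H\"older continuous of every order less than $H$. We use this version. Sections 3 and 4 need only that, almost surely, there is an $L<\infty$ with
\begin{equation}\label{holder}
|S_t-S_s|\le L|t-s|^{1/2},\qquad s,t\in[0,1].
\end{equation}

For deterministic $f\in C^1[0,1]$ we use the notation
\begin{equation}\label{integral}
\int_0^1f_t\,dS_t=f_1S_1-\int_0^1S_tf'_t\,dt.
\end{equation}
This is the usual Wiener integral: the left Riemann sums converge to that integral in $L^2$ and, by Abel summation, to the right side of (\ref{integral}) on every continuous path.

Put $b(x)=\mu_0+\theta_0x$. At the true parameters, (\ref{model}) means
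\begin{equation}\label{eq}
X_t=x_0+\int_0^tb(X_s)\,ds+\sigma S_t.
\end{equation}
The unique continuous solution of this linear equation is $X=X^0+\sigma Y$, where
\begin{equation}\label{solution}
X^0_t=x_0+b(x_0)\int_0^te^{\theta_0s}\,ds,\qquad
Y_t=S_t+\theta_0\int_0^te^{\theta_0(t-s)}S_s\,ds.
\end{equation}
Indeed, $(X^0)'=b(X^0)$ and $Y_t=S_t+\theta_0\int_0^tY_s\,ds$. Neither $X^0$ nor $Y$ depends on $\sigma$.

For a continuous function $f$ on $[0,1]$, let
\[
\Delta_if=f_{t_i}-f_{t_{i-1}},\qquad \bar f=\int_0^1f_t\,dt,\qquad V(f)=\int_0^1f_t^2\,dt-\bar f^{\,2}.
\]
All sums run over $i=1,\dots,n$. Set $v(x)=(1,x)^\top$ and $\beta_0=(\mu_0,\theta_0)^\top$. The LSE $\hat\beta=(\hat\mu,\hat\theta)^\top$ minimizes $\sum|\Delta_iX-(\mu+\theta X_{t_{i-1}})/n|^2$, so it solves the normal equations
\begin{equation}\label{normal}
A_n\hat\beta=\sum v(X_{t_{i-1}})\Delta_iX,\qquad
A_n=\frac1n\sum v(X_{t_{i-1}})v(X_{t_{i-1}})^\top.
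\end{equation}
The noiseless counterpart of $A_n$ is $A=\int_0^1v(X^0_t)v(X^0_t)^\top dt$. Its determinant $V(X^0)$ is positive exactly when $X^0$ is not constant, that is, when
\begin{equation}\label{N}
\mu_0+\theta_0x_0\neq0.
\end{equation}
Zhang et al.\ (2020) use (\ref{N}) tacitly when they divide by $V(X^0)$. Section 5 shows that it cannot be omitted.

\section{The Consistency of the Least Squares Estimator}

The main result requires no relation between $n$ and $\sigma$.

\begin{theorem}\label{consistency}
Let $H\in(\frac12,1)$ and assume (\ref{N}). Almost surely, as $n\to\infty$ and $\sigma\to0$,

(1) $\hat\theta\to\theta_0$;

(2) $\hat\mu\to\mu_0$.
\end{theorem}

We prepare the proof with a lemma and a proposition. Fix a path satisfying (\ref{holder}), let $0<\sigma\le1$, and put
\[
\delta=\sigma+n^{-1/2}.
\]
Constants in $O(\cdot)$ depend only on $L,x_0,\mu_0,\theta_0$. By (\ref{solution}), $X$ is bounded and $X-X^0=O(\sigma)$. By (\ref{eq}) and (\ref{holder}), $X$ therefore moves by $O(n^{-1}+\sigma n^{-1/2})$ within one sampling interval. Thus
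\begin{equation}\label{basic}
X_t=X^0_t+O(\delta),\qquad X_t-X_{t_{i-1}}=O(\delta^2),\qquad t\in[t_{i-1},t_i].
\end{equation}

\begin{lemma}\label{sum}
We have $\sum X_{t_{i-1}}\Delta_iS=\int_0^1X^0_t\,dS_t+O(\delta)$.
\end{lemma}

\begin{proof}
Summation by parts gives $\sum X_{t_{i-1}}\Delta_iS=X_1S_1-\sum S_{t_i}\Delta_iX$. Substitute $\Delta_iX$ from (\ref{eq}) and use $2S_{t_i}\Delta_iS=\Delta_i(S^2)+(\Delta_iS)^2$. The result is
\begin{equation}\label{key}
\sum X_{t_{i-1}}\Delta_iS
=X_1S_1-\sum\int_{t_{i-1}}^{t_i}S_{t_i}\,b(X_t)\,dt
-\frac\sigma2\Big(S_1^2+\sum(\Delta_iS)^2\Big).
\end{equation}
By (\ref{holder}), the last term is at most $\sigma L^2$ in absolute value. In the other two terms, replacing $X$ by $X^0$ and $S_{t_i}$ by $S_t$ costs $O(\delta)$, by (\ref{basic}) and (\ref{holder}). What remains is $X^0_1S_1-\int_0^1S_t\,b(X^0_t)\,dt$, which equals $\int_0^1X^0_t\,dS_t$ by (\ref{integral}).
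\end{proof}

\begin{proposition}\label{expansion}
Assume (\ref{N}) and let $\xi=A^{-1}\int_0^1v(X^0_t)\,dS_t$. For all sufficiently small $\delta$, the LSE is unique and
\begin{equation}\label{main}
\hat\beta-\beta_0=\sigma\xi+O(\sigma^2+n^{-1}).
\end{equation}
\end{proposition}

\begin{proof}
Subtract $A_n\beta_0=\frac1n\sum v(X_{t_{i-1}})b(X_{t_{i-1}})$ from (\ref{normal}) and use (\ref{eq}):
\begin{equation}\label{error}
A_n(\hat\beta-\beta_0)=\sigma\sum v(X_{t_{i-1}})\Delta_iS
+\theta_0\sum v(X_{t_{i-1}})\int_{t_{i-1}}^{t_i}(X_t-X_{t_{i-1}})\,dt.
\end{equation}
The first sum is $A\xi+O(\delta)$, by $\sum\Delta_iS=S_1$ and Lemma \ref{sum}. The second is $O(\delta^2)$ by (\ref{basic}). As $\sigma\le\delta$, the right side is $\sigma A\xi+O(\delta^2)$.

By (\ref{basic}) again, $X_{t_{i-1}}=X^0_t+O(\delta)$ on $[t_{i-1},t_i]$, so $A_n=A+O(\delta)$. Since $A$ is invertible, so is $A_n$ for small $\delta$, and $A_n^{-1}=A^{-1}+O(\delta)$. Hence $\hat\beta-\beta_0=\sigma\xi+O(\delta^2)$, and $\delta^2\le2(\sigma^2+n^{-1})$.
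\end{proof}

\begin{proof}[Proof of Theorem \ref{consistency}]
Almost every path satisfies (\ref{holder}), and on each such path the right side of (\ref{main}) tends to zero.
\end{proof}

\section{Asymptotic Distributions of the LSE}

The same expansion gives the limit law, jointly for the two estimators and with almost sure convergence.

\begin{theorem}\label{law}
Let $H\in(\frac12,1)$ and assume (\ref{N}). Almost surely, as $n\to\infty$, $\sigma\to0$ and $n\sigma\to\infty$,
\begin{align*}
\sigma^{-1}(\hat\theta-\theta_0)&\to
\frac{\int_0^1X^0_s\,dS_s-S_1\int_0^1X^0_s\,ds}{\int_0^1(X^0_s)^2ds-\big(\int_0^1X^0_s\,ds\big)^2},\\
\sigma^{-1}(\hat\mu-\mu_0)&\to
\frac{S_1\int_0^1(X^0_s)^2ds-\int_0^1X^0_s\,ds\int_0^1X^0_s\,dS_s}{\int_0^1(X^0_s)^2ds-\big(\int_0^1X^0_s\,ds\big)^2}.
\end{align*}
The two limits form a centered Gaussian vector.
\end{theorem}

\begin{proof}
Dividing (\ref{main}) by $\sigma$ gives $\sigma^{-1}(\hat\beta-\beta_0)=\xi+O(\sigma+(n\sigma)^{-1})\to\xi$. The displayed limits are the second and first coordinates of
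\[
\xi=\frac1{V(X^0)}
\begin{pmatrix}\int_0^1(X^0_s)^2ds&-\int_0^1X^0_s\,ds\\[2pt]-\int_0^1X^0_s\,ds&1\end{pmatrix}
\begin{pmatrix}S_1\\[2pt]\int_0^1X^0_s\,dS_s\end{pmatrix}.
\]
By (\ref{integral}), $\xi$ is a continuous linear function of the path $S$, so it is centered Gaussian.
\end{proof}

\section{The Equilibrium Case}

If (\ref{N}) fails, the fractions in Theorem \ref{law} have denominator zero. The next result determines what is left of Theorem \ref{consistency}.

\begin{proposition}\label{degenerate}
Let $H\in(\frac12,1)$ and $\mu_0+\theta_0x_0=0$. Almost surely, as $n\to\infty$ and $\sigma\to0$,
\[
\hat\theta\to\theta_*:=\frac{Y_1(\frac12Y_1-\bar Y)}{V(Y)},\qquad
\hat\mu\to\mu_0-x_0(\theta_*-\theta_0).
\]
Moreover, $\mathbf P(\theta_*=\theta_0)=0$. Thus $\hat\theta$ is inconsistent, and $\hat\mu$ is strongly consistent if and only if $x_0=0$.
\end{proposition}

\begin{proof}
Here $X=x_0+\sigma Y$. Almost surely $V(Y)>0$, since a constant $Y$ would vanish identically and force $S_1=0$. With $m_n=\frac1n\sum Y_{t_{i-1}}$, the normal equations give, for large $n$,
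\[
\hat\theta=\frac{\frac12Y_1^2-\frac12\sum(\Delta_iY)^2-m_nY_1}{\frac1n\sum Y_{t_{i-1}}^2-m_n^2},\qquad
\hat\mu=\sigma Y_1-\hat\theta\,(x_0+\sigma m_n).
\]
Like $S$, the path $Y$ is H\"older continuous of some order greater than $\frac12$, so $\sum(\Delta_iY)^2\to0$. Both limits follow. It remains to show that the event
\begin{equation}\label{event}
\theta_0V(Y)=Y_1(\tfrac12Y_1-\bar Y)
\end{equation}
has probability zero.

Suppose first that $\theta_0\ne0$. As $t\downarrow0$ we have $C_H(t,1)\sim t^{2H}$, while $C_H(t,t)=C_H(1,1)t^{2H}$. So the correlation of $S_t$ and $S_1$ tends to zero, and for small $t$ they span a plane in $L^2$. Choose a standard normal variable $N$ in this plane orthogonal to $Y_1$, and put $g_s=\mathbf E(NY_s)$. The function $g$ is continuous and $g_1=0$. It is not identically zero, for otherwise $N$ would be orthogonal to every $S_s=Y_s-\theta_0\int_0^sY_u\,du$, and hence to itself. Therefore $V(g)>0$.

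By joint Gaussianity, $R=Y-Ng$ is independent of $N$, and $Y_1=R_1$. Given $R$, (\ref{event}) is thus a quadratic equation in $N$ with leading coefficient $\theta_0V(g)\neq0$. It has at most two roots, so it holds with probability zero.

Now suppose that $\theta_0=0$, so that $Y=S$. With $a=2H\in(1,2)$,
\[
\mathbf E\big[S_1(\tfrac12S_1-\bar S)\big]
=\tfrac12C_H(1,1)-\int_0^1C_H(t,1)\,dt=\frac{2^a(3-a)-4}{4(a+1)}.
\]
This is positive, because $2^a(3-a)$ is strictly log-concave and equals $4$ at $a=1$ and $a=2$. Both Gaussian factors on the right of (\ref{event}) therefore have positive variance, and their product is almost surely nonzero.
\end{proof}

\section*{\normalsize Conclusion and future work}

Theorems \ref{consistency} and \ref{law} both follow from the identity (\ref{key}) and the inversion of a $2\times2$ matrix. Together with Proposition \ref{degenerate}, they establish the two theorems of Zhang et al.\ (2020) for all parameter values at which those statements hold. The expansion (\ref{main}) uses only $S_0=0$ and (\ref{holder}), so it is valid for any noise with these two properties. For rougher noise, (\ref{key}) singles out $\sigma\sum(\Delta_iS)^2$ as the term to be controlled or corrected.

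\begin{thebibliography}{99}
\bibitem{BGT} Bojdecki T., Gorostiza L. G. and Talarczyk A. (2004). Sub-fractional Brownian motion and its relation to occupation times. Statistics and Probability Letters, 69(4), 405--419.

\bibitem{EEO} El Machkouri M., Es-Sebaiy K. and Ouknine Y. (2016). Least squares estimator for non-ergodic Ornstein--Uhlenbeck processes driven by Gaussian processes. Journal of the Korean Statistical Society, 45, 329--341.

\bibitem{EE} Es-Sebaiy K. and Es.Sebaiy M. (2019). Estimating drift parameters in a non-ergodic Gaussian Vasicek-type model. arXiv:1909.06155.

\bibitem{F} F\"ollmer H. (1981). Calcul d'It\^o sans probabilit\'es. S\'eminaire de Probabilit\'es XV, Lecture Notes in Mathematics 850, Springer, 143--150.

\bibitem{KMRS} Kubilius K., Mishura Y., Ralchenko K. and Seleznjev O. (2015). Consistency of the drift parameter estimator for the discretized fractional Ornstein--Uhlenbeck process with Hurst index $H\in(0,\frac12)$. Electronic Journal of Statistics, 9(2), 1799--1825.

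\bibitem{LSS} Long H., Shimizu Y. and Sun W. (2013). Least squares estimators for discretely observed stochastic processes driven by small L\'evy noises. Journal of Multivariate Analysis, 116, 422--439. arXiv:1204.4761.

\bibitem{NNS} Nakajima S., Nakamura S. and Shimizu Y. (2022). Least squares estimators for discretely observed stochastic processes driven by small fractional noise. arXiv:2201.08462.

\bibitem{P} Phillips P. C. B. (1987). Time series regression with a unit root. Econometrica, 55(2), 277--301.

\bibitem{RY} Revuz D. and Yor M. (1999). Continuous Martingales and Brownian Motion, 3rd edition. Springer.

\bibitem{SWY} Shen G., Wang Q. and Yin X. (2020). Parameter estimation for the discretely observed Vasicek model with small fractional L\'evy noise. Acta Mathematica Sinica, 36(4), 443--461.

\bibitem{V} Vasicek O. (1977). An equilibrium characterization of the term structure. Journal of Financial Economics, 5(2), 177--188.

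\bibitem{ZGMP} Zhang C., Guo J., Ma A. and Peng B. (2020). Least squares estimator for Vasicek model driven by sub-fractional Brownian processes from discrete observations. arXiv:2007.01460.
\end{thebibliography}

\end{document}
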